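# Sharp conditions for histogram confidence bands, with and without independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neumeyer, Rabe and Trabs constructed a uniform confidence band for a Hölder continuous regression function from the histogram estimator. We weaken both of their growth conditions and, for a regularly varying number of cells, find necessary and sufficient conditions for every error distribution. After studentization the same critical value is asymptotically exact for martingale difference errors with $2+\delta$ moments and polylogarithmically many observations per cell, provided the design is stable at a sharp logarithmic rate. A slightly larger critical value is valid for arbitrary, even adaptively chosen, covariates and is exact in the worst case.

## 1 Introduction

We study uniform confidence bands in the regression model $Y_i=m(X_i)+\varepsilon_i$, $i=1,\dots,n$, where the covariates are $p$-dimensional and $m$ is Hölder continuous of order $\alpha\in(0,1]$. The bands are centered at the histogram estimator with $\Delta$ cells. Our goal is to determine exactly when they keep their level.

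Neumeyer, Rabe and Trabs (2025, Theorem 2.2) calibrate such a band by the maximum of $\Delta$ independent absolute Gaussian variables. They assume independent observations, a known design density and variance function, bounded conditional third moments, $\mathbb E|\varepsilon|^\nu<\infty$ for an integer $\nu\ge4$, and
$$n\Delta^{-1-2\alpha/p}(\log n)^2\to0,\qquad \Delta(\log n)^5/n^{1-2/\nu}\to0.\tag{1}$$
Their proof uses the Gaussian approximation of Chernozhukov et al. (2014).

Other sufficient conditions follow from the strong approximations for partitioning estimators by Cattaneo et al. (2020) and, for light tails, by Cattaneo and Yu (2024). For stationary time series, kernel based bands were obtained by Zhao and Wu (2008) and Liu and Wu (2010). Cattaneo et al. (2022) cover partitioning estimators with martingale difference errors and stationary mixing covariates, but need $\Delta^3/n\to0$. This is incompatible with undersmoothing whenever $\alpha\le1$. Confidence sequences as in Howard et al. (2021) can be combined over the cells by a union bound. They tolerate adaptive sampling, but in general do not give the exact level.

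We improve the theorem of Neumeyer et al. in three steps.

1. For their band, (1) can be replaced by $n\Delta^{-1-2\alpha/p}\log n\to0$ and $\Delta=\mathcal O(n^{1-2/\nu}\log n)$. Any real $\nu>2$ is allowed and no conditional third moment is needed. For regularly varying $\Delta$ we obtain a necessary and sufficient criterion.
2. For the studentized band we drop independence, stationarity, the conditions on the design density and the cell volumes, and the polynomial loss $n^{2/\nu}$. The design only has to determine the accumulated variance in each cell up to a relative error $o(1/\log\Delta)$. This rate cannot be relaxed.
3. With no condition on the design, we find the exact worst-case critical value. To first order it equals the original one.

Several tools are borrowed. The competition between Gaussian fluctuations and one large summand is classical (Nagaev, 1979); see Kock and Preinerstorfer (2024) for its effect on maxima. We linearize self-normalized sums, and treat large denominators, as Jing et al. (2003) do. For independent data, step 2 could be deduced from their theorem by conditioning on the cell counts; see also Fan et al. (2007), and Su and Zhao (2026) for recent high-dimensional results. A single self-normalized martingale is treated by Fan et al. (2019). The new part of step 2 is the joint limit over all cells when the design reacts to past errors, so that conditioning is not available. Step 3 uses the method of mixtures (Robbins and Siegmund, 1970; de la Peña et al., 2004) and the likelihood ratio identity (Siegmund, 1985). Its constant is the crossing rate familiar from Darling and Erdős (1956).

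Section 2 contains the results and Section 3 explains the method. Two examples in Section 4 show that the conditions of step 2 are sharp. We conclude in Section 5. The proofs are in Section 6, and the appendix states the external results they use.

## 2 Histogram estimator and confidence bands

Let $A_1,\dots,A_\Delta$ be a measurable partition of a bounded set $\mathcal X\subseteq\mathbb R^p$ into nonempty cells, where $\Delta=\Delta_n\to\infty$. Put $I_k=\{i\le n:X_i\in A_k\}$ and $N_k=|I_k|$. The histogram estimator is
$$\hat m(x)=\frac1{N_k}\sum_{i\in I_k}Y_i,\qquad x\in A_k,$$
with $0/0=0$. The class $\mathcal H^\alpha(C_H)$ consists of the functions on $\mathcal X$ whose supremum norm and $\alpha$-Hölder constant are at most $C_H$. For a band $\mathcal C$ we write $m\in\mathcal C$ if $m(x)\in\mathcal C(x)$ for all $x\in\mathcal X$.

Let $\varphi$ and $\bar\Phi$ be the standard normal density and tail function. For $\beta\in(0,1)$ define $c=c_\Delta(\beta)$ by $(1-2\bar\Phi(c))^\Delta=1-\beta$. Then, uniformly for bounded $d$,
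$$2\Delta\bar\Phi(c)\to-\log(1-\beta),\qquad c^2\sim2\log\Delta,\qquad\bar\Phi(c-d/c)\sim e^d\varphi(c)/c.\tag{2}$$

We begin with the setting of Neumeyer et al. (2025), without their higher moment conditions.

**Assumption 2.1.** Each $(X_i,\varepsilon_i)$ is distributed as a fixed pair $(X,\varepsilon)$ with $\mathbb E[\varepsilon|X]=0$. The density of $X$ and $\sigma^2(x)=\mathrm{Var}(\varepsilon|X=x)$ are bounded away from zero and infinity on $\mathcal X$. For constants $c_p,C_p>0$ and all $k$,
$$c_p\Delta^{-1}\le\operatorname{vol}(A_k)\le C_p\Delta^{-1},\qquad\operatorname{diam}(A_k)\le C_p\Delta^{-1/p}.$$

With $p_k=\mathbb P(X\in A_k)$ and $s_k=\mathbb E[\sigma^2(X)\mathbb I\{X\in A_k\}]$, their band is
$$\mathcal C_n(x)=[\hat m(x)\pm r_k],\qquad r_k=\frac{c_\Delta(\beta)\sqrt{s_k}}{p_k\sqrt n},\qquad x\in A_k.\tag{3}$$
It is called *honest* if $\liminf_n\inf_{m\in\mathcal H^\alpha(C_H)}\mathbb P(m\in\mathcal C_n)\ge1-\beta$.

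**Theorem 2.2.** *Grant Assumption 2.1 and let the observations be independent.*

*(a) Suppose that*
$$n\Delta^{-1-2\alpha/p}\log n\to0\tag{4}$$
*and that, for some real $\nu>2$,*
$$\mathbb E|\varepsilon|^\nu<\infty,\qquad\Delta=\mathcal O(n^{1-2/\nu}\log n).\tag{5}$$
*Then*
$$\sup_{m\in\mathcal H^\alpha(C_H)}\big|\mathbb P(m\in\mathcal C_n)-(1-\beta)\big|\to0.\tag{6}$$

*(b) Let $(\Delta_n)$ be regularly varying with index in $(0,1)$. Then $\mathcal C_n$ is honest for every $\beta\in(0,1)$ if and only if (4) holds and*
$$n\,\mathbb P\big(|\varepsilon|>\sqrt{n\log n/\Delta}\big)\to0.\tag{7}$$
*In that case (6) holds.*

Part (a) contains the theorem of Neumeyer et al., and part (b) shows that (4) is optimal. So is (5). Indeed, write $t_n=\sqrt{n\log n/\Delta}$ and let $\Delta$ be as in (b). If the growth bound in (5) fails, then $t_n^\nu/n\to0$ along a subsequence. Atoms of mass $1/n$ at $\pm2t_n$, for $n$ in a sufficiently sparse further subsequence, violate (7) and keep the $\nu$-th moment finite.

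Condition (4) gives $t_n^{2+p/\alpha}=o(n\log n)$. Hence (7) forces all moments of order below $2+p/\alpha$ to be finite. For example, if $p=2$, $\alpha=1/2$ and the errors are $t_5$-distributed, no $\Delta$ as in (b) works. Studentization removes this obstruction, and it does so in a much larger model.

**Assumption 2.3.** There is a filtration $(\mathcal F_i)_{i\ge0}$ such that $X_i$ is $\mathcal F_{i-1}$-measurable and $\varepsilon_i$ is $\mathcal F_i$-measurable. With $\mathbb E_{i-1}=\mathbb E[\,\cdot\,|\mathcal F_{i-1}]$ and constants $\delta\in(0,1]$, $c_{\sigma^2},K>0$,
$$\mathbb E_{i-1}\varepsilon_i=0,\qquad\sigma_i^2:=\mathbb E_{i-1}\varepsilon_i^2\ge c_{\sigma^2},\qquad\mathbb E_{i-1}|\varepsilon_i|^{2+\delta}\le K.\tag{8}$$

In particular $\sigma_i^2\le C_{\sigma^2}:=K^{2/(2+\delta)}$. The covariates may be lagged responses, or may be chosen after seeing the earlier data. The distribution of the data and the function $m\in\mathcal H^\alpha(C_H)$ may change with $n$. The limits below are therefore uniform over any family of models on which the hypotheses hold uniformly.

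Let $\hat\sigma_k^2=N_k^{-1}\sum_{i\in I_k}(Y_i-\hat m(X_i))^2$ and define
$$\hat{\mathcal C}_n(x)=\big[\hat m(x)\pm c_\Delta(\beta)\hat\sigma_k/\sqrt{N_k}\big],\qquad x\in A_k.\tag{9}$$
Put $\omega_k=C_H\operatorname{diam}(A_k)^\alpha$. A superscript $+$ on a band means that $2\omega_k$ is added to its radius on $A_k$. Finally, let $V_k=\sum_{i\in I_k}\sigma_i^2$.

**Theorem 2.4.** *Grant Assumption 2.3. Suppose that there are deterministic, possibly unknown, numbers $v_k>0$ with*
$$\max_k|V_k/v_k-1|=o_{\mathbb P}(1/\log\Delta),\tag{10}$$
$$\min_kv_k/(\log\Delta)^{1+2/\delta}\to\infty.\tag{11}$$
*Then $\liminf_n\mathbb P(m\in\hat{\mathcal C}_n^+)\ge1-\beta$. If in addition*
$$\max_kv_k\omega_k^2\log\Delta\to0,\tag{12}$$
*then $\mathbb P(m\in\hat{\mathcal C}_n)\to1-\beta$.*

For stationary data the conditions are easy to check.

**Corollary 2.5.** *Let $(X_i,\varepsilon_i)_{i\ge1}$ be a stationary sequence satisfying Assumptions 2.1 and 2.3 with $\sigma_i^2=\sigma^2(X_i)$. Denote the coefficients of absolute regularity of $(X_i)$ by $\beta_X(\cdot)$. Suppose that for some integers $q=q_n\ge1$,*
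$$n\beta_X(q)\to0,\qquad\frac\Delta n\big((\log n)^{1+2/\delta}+q(\log n)^3\big)\to0.\tag{13}$$
*Then (10) and (11) hold with $v_k=ns_k$, and (12) follows from (4). At each $x$, the ratio of the radii of $\hat{\mathcal C}_n(x)$ and $\mathcal C_n(x)$ tends to one in probability. The convergence is uniform in $x$ if $\mathbb E|\varepsilon|^\nu<\infty$ and $\Delta\log n=o(n^{1-2/\nu})$.*

For independent data we take $q=1$. With conditional third moments, the second condition in (1) is thus replaced by $\Delta(\log n)^3/n\to0$. Geometric mixing costs one more logarithm. Under the assumptions of Neumeyer et al. the data-driven band is asymptotically as narrow as theirs.

If $C_H$ is known, undersmoothing is unnecessary. For $\Delta\asymp(n/\log n)^{p/(2\alpha+p)}$ the radius of $\hat{\mathcal C}_n^+$ in the corollary has the minimax order $(\log n/n)^{\alpha/(2\alpha+p)}$ at each point, and uniformly if $\nu>2+p/\alpha$.

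Our last result removes (10) as well.

**Theorem 2.6.** *Grant Assumption 2.3. Let $a=a_n$ and $b=b_n$ be integers with*
$$a/(\log\Delta)^{1+2/\delta}\to\infty,\qquad b/a\to\infty,\qquad\log\log(b/a)=o(\log\Delta),$$
*and let $c^*>1$ solve*
$$\Delta\log(b/a)\,c^*\varphi(c^*)=-\log(1-\beta).\tag{14}$$
*Let $\mathcal D_j$ be the band (9) computed from the first $j$ observations with critical value $c^*$, set equal to $\mathbb R$ on cells whose count at time $j$ lies outside $[a,b]$.*

*(a) We have $\liminf_n\mathbb P(m\in\mathcal D_j^+\text{ for all }j\le n)\ge1-\beta$. The same holds for $\mathcal D_j$ if $b\max_k\omega_k^2\log\Delta\to0$.*

*(b) Let $\Delta b\le n$ and $m=0$, and let the errors be independent and standard normal. There is a rule for choosing each $X_i$ from the earlier observations such that $\mathbb P(m\in\mathcal D_n)\to1-\beta$.*

In (a) we may take $b=n$, so that every cell with at least $a$ observations receives a finite interval. If $\Delta$ grows polynomially and $b\le n$, then
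$$c^*/c_\Delta(\beta)=1+\mathcal O(\log\log n/\log n).$$
Applying (b) at a slightly larger $\beta$ shows that, for $\Delta b\le n$, the value $c^*$ cannot be lowered to $c^*-d/c^*$ for any fixed $d>0$.

## 3 Proof strategy

Each observation changes only one cell, and that cell is known one step ahead. Consequently, products of cell-wise martingales are again martingales. This replaces independence of the cells and leads to the following approximation.

Let the cell index $k_i$ of $X_i$ be $\mathcal F_{i-1}$-measurable, and let $y_i$ be square integrable martingale differences. Put
$$w_i=\mathbb E_{i-1}y_i^2,\quad\ell_i=\mathbb E_{i-1}[y_i^2\wedge|y_i|^3],\quad W_k=\sum_{i\in I_k}w_i,\quad\Lambda_k=\sum_{i\in I_k}\ell_i.$$
We consider $H_k^\pm=\sum_{i\in I_k}\big(h(\pm y_i)+\theta w_i/2\big)$ in two cases:

- **(A)** $h(y)=y\wedge\zeta$ for a fixed $\zeta\in(0,1]$, and $\theta=0$;
- **(B)** $h(y)=y-y^2/2$ and $\theta=1$.

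**Theorem 3.1.** *Let $c=c_\Delta(\beta)$ and let $\mathcal K\subseteq\{1,\dots,\Delta\}$ be deterministic with*
$$\max_{k\in\mathcal K}\big(|W_k-c^2|+\Lambda_k\big)=o_{\mathbb P}(1).\tag{15}$$
*In both cases, for deterministic and uniformly bounded $d_k^\pm$,*
$$\mathbb P\big(H_k^\pm\le c^2-d_k^\pm\text{ for all }k\in\mathcal K\text{ and both signs}\big)=\exp\Big(-\bar\Phi(c)\sum_{k\in\mathcal K}\big(e^{d_k^+}+e^{d_k^-}\big)\Big)+o(1).$$
*This remains true if the thresholds are changed by random terms that are uniformly $o_{\mathbb P}(1)$.*

The proof is a Lindeberg argument in which every error is relative to the current value of the test function. The errors can therefore be summed over the cells without loss.

We apply the theorem to $y_i=\lambda_{k_i}\varepsilon_i$ with $\lambda_k=c/\sqrt{v_k}$. Write
$$S_k=\sum_{i\in I_k}\varepsilon_i,\qquad Q_k=\sum_{i\in I_k}\varepsilon_i^2,\qquad Z_k=S_k/\sqrt{Q_k}.$$

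In case (A), $H_k^\pm=\pm\lambda_kS_k$ unless cell $k$ contains a large error. In Theorem 2.2 only polylogarithmically many cells do. This is too few for any of them to have a large Gaussian fluctuation as well, which is why errors almost as large as $t_n$ are harmless.

In case (B), with $R_k=\sqrt{Q_k/v_k}$, completing the square gives
$$\pm Z_k>c\iff H_k^\pm>\tfrac12(c^2+W_k)-\tfrac12c^2(R_k-1)^2.\tag{16}$$
Theorem 2.4 follows once the last term is shown to be negligible. In Theorem 2.6 there is no deterministic scale $v_k$, so we integrate over $\lambda$ with the scale invariant measure $d\lambda/|\lambda|$.

## 4 Illustration of the conditions

Neither (10) nor (11) can be weakened to its boundary order. In both examples $m=0$, so bias plays no role.

**Example 4.1** (the rate in (10)). Let the errors be independent and standard normal. Take $N/(\log\Delta)^{1+2/\delta}\to\infty$ and $N'=\lceil(1+\gamma/\log\Delta)N\rceil$ for some $\gamma>0$. In each cell $k<\Delta$ draw $N$ observations, with standardized sum $G_1$. If $|G_1|\le c$, continue up to $N'$ observations, with standardized sum $G_2$. The last cell receives the rest of the $n=2\Delta N'$ observations. Then (10) holds with $\mathcal O$ in place of $o$.

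Chi-square tail bounds give $\max_{k<\Delta}\hat\sigma_k\le1+o_{\mathbb P}(c^{-2})$. So there is $z=c+o(1/c)$, $z\ge c$, such that, outside an event of vanishing probability, the band fails whenever some cell has $|G_1|>z$, or has $|G_1|\le c$ and $|G_2|>z$.

The correlation $\varrho=\sqrt{N/N'}$ satisfies $c^2(1-\varrho)\to\gamma$, which is the regime of Hüsler and Reiss (1989). Write $G_1=\varrho G_2+\sqrt{1-\varrho^2}\,G$ with $G$ standard normal and independent of $G_2$. Given $G_2>z$, the variable $c(G_1-c)$ converges in law to $E-\gamma+\sqrt{2\gamma}\,G$, where $E$ is an independent standard exponential variable. This limit is negative with some probability $\pi_\gamma>0$. The cells $k<\Delta$ are independent, and hence
$$\limsup_n\mathbb P(m\in\hat{\mathcal C}_n)\le(1-\beta)^{1+\pi_\gamma}<1-\beta.$$

**Example 4.2** (the rate in (11)). Let each cell contain exactly $N\asymp(\log\Delta)^{1+2/\delta}$ observations, and let
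$$\varepsilon_i=G_i+\frac3{c\sqrt N}(1-NB_i)$$
with independent $G_i\sim\mathcal N(0,1)$ and $B_i\sim\mathrm{Bin}(1,1/N)$. Then (8) holds for some $K$, because $N^{\delta/2}c^{-2-\delta}$ is bounded.

In a given cell all $B_i$ vanish with probability at least $1/4$. The empirical variance of the $G_i$ is at most one with probability at least $1/2$, and it is independent of their mean. The cell therefore fails with probability at least $\bar\Phi(c-3/c)/8$. By (2), the coverage is asymptotically at most $(1-\beta)^{e^3/16}<1-\beta$.

## 5 Conclusion

For independent data, the validity of the histogram band is governed by one undersmoothing condition and one condition on the largest error. Studentization replaces the second by a polylogarithmic lower bound on the cell counts. Dependence then affects the level only through the accumulated variances of the cells, and even an adversarial design changes the critical value only in second order.

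The results are asymptotic, and the partition or the bias allowance has to be chosen using the smoothness. Under very heavy tails the studentized radius can be inflated in a vanishing fraction of the cells.

## 6 Proofs

We write $A\lesssim B$ for $A=\mathcal O(B)$, and "w.h.p." for "with probability tending to one". Inequalities are meant for large $n$. Theorem 3.1 and Lemmas 6.2 and 6.3 are proved in Sections 6.3 and 6.4, independently of the results they are used for.

### 6.1 Proof of Theorem 2.2

Let $L=\log n$, $t_n=\sqrt{nL/\Delta}$ and $\mu_k=\mathbb E[m(X)|X\in A_k]$. Set
$$d_k^+=\frac{c^2}{r_k}\Big(\mu_k-\inf_{A_k}m\Big),\qquad d_k^-=\frac{c^2}{r_k}\Big(\sup_{A_k}m-\mu_k\Big).$$

**Lemma 6.1.** *Grant Assumption 2.1 and independence. Suppose that $n^\gamma\le\Delta\le n^{1-\gamma}$ and $\mathbb E|\varepsilon|^{2+\delta}<\infty$ for some $\gamma>0$ and $\delta\in(0,1]$. Suppose also that for some $\nu>0$,*
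$$\sup_{L^{-2}\le u\le1}u^\nu\,n\,\mathbb P(|\varepsilon|>ut_n)\to0.\tag{17}$$
*If $m=m_n$ is such that the $d_k^\pm$ are uniformly bounded, then*
$$\mathbb P(m\in\mathcal C_n)=(1-\beta)^{\frac1{2\Delta}\sum_k(e^{d_k^+}+e^{d_k^-})}+o(1).$$

*Proof.* Put $\lambda_k=c/\sqrt{ns_k}$ and $y_i=\lambda_{k_i}\varepsilon_i$. Since $p_k,s_k\asymp1/\Delta$ and $c^2\asymp L$, we have
$$\lambda_k\asymp L/t_n,\qquad\lambda_knp_k=c^2/r_k\asymp t_n.$$

*Step 1: the coverage event.* Let $\bar m_k=N_k^{-1}\sum_{i\in I_k}m(X_i)$. Bernstein's inequality, and Hoeffding's inequality given the indices $k_i$, yield
$$\max_k\Big|\frac{N_k}{np_k}-1\Big|+\max_k\frac{c^2}{r_k}|\bar m_k-\mu_k|=\mathcal O_{\mathbb P}\big(\sqrt{L\Delta/n}\big)=o_{\mathbb P}(1/L).$$
The band covers $m$ on a cell with $N_k>0$ exactly if
$$S_k/N_k\le r_k-(\bar m_k-\inf\nolimits_{A_k}m)\quad\text{and}\quad-S_k/N_k\le r_k-(\sup\nolimits_{A_k}m-\bar m_k).$$
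Multiplying by $\lambda_kN_k$ shows that w.h.p. coverage is equivalent to
$$\pm\lambda_kS_k\le T_k^\pm\text{ for all }k,\qquad\text{where }T_k^\pm=c^2-d_k^\pm+o_{\mathbb P}(1)\text{ uniformly}.\tag{18}$$

*Step 2: truncated sums.* Let $\mathcal F_i$ be generated by $k_1,\dots,k_n$ and the first $i$ observations. Then $W_k=c^2N_k/(np_k)$ and $\Lambda_k\le\vartheta_kN_k/(np_k)$, where
$$\vartheta_k=n\lambda_k^{2+\delta}\,\mathbb E\big[|\varepsilon|^{2+\delta}\mathbb I\{X\in A_k\}\big].$$
With $\rho=\gamma\delta/5$ we have
$$\sum_k\vartheta_k\lesssim n(L\Delta/n)^{1+\delta/2}=o(\Delta^{1-2\rho}).$$
So $\mathcal K=\{k:\vartheta_k\le\Delta^{-\rho}\}$ satisfies (15) and omits at most $\Delta^{1-\rho}$ cells.

Use case (A) with $e^\zeta<1+\rho$. From $e^{y\wedge\zeta}\le1+y+e^\zeta y^2/2$ and independence we get $\mathbb Ee^{H_k^\pm}\le\exp(e^\zeta c^2/2)$. For every constant $D$, Markov's inequality gives
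$$\sum_{k\notin\mathcal K}\mathbb P(H_k^\pm>c^2-D)\le\Delta^{1-\rho}\Delta^{-2+e^\zeta+o(1)}\to0.$$
By Theorem 3.1 and (2), the probability of $\{H_k^\pm\le T_k^\pm\text{ for all }k\}$ therefore has the expansion claimed in the lemma.

*Step 3: cells with a large error.* Call $i$ large if $|y_i|>\zeta$. We always have $H_k^\pm\le\pm\lambda_kS_k$, with equality in cells without a large index. By (18), it suffices to show that w.h.p. $\lambda_k|S_k|\le c^2/2$ in every cell with a large index.

A large index has $|\varepsilon_i|>t_n/L^2$, so by (17) the expected number of them is $o(L^{2\nu})$. Put $B=c^2/(8\nu+4)$. Again by (17), $\max_i|y_i|\le B$ w.h.p. On this event, if $i\in I_k$ and $\lambda_k|S_k|>c^2/2$, then for one of the signs
$$\sum_{j\ne i}\big((\pm\lambda_k\varepsilon_j)\wedge B\big)\mathbb I\{X_j\in A_k\}>c^2/4.\tag{19}$$
For fixed $k$ this sum is independent of $(X_i,\varepsilon_i)$. For $s>0$ we have $e^{s(y\wedge B)}\le1+sy+y^2e^{sB}/B^2$. With $s=(\log L)/B$, the probability of (19) is therefore at most
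$$\exp\big(-sc^2/4+c^2L/B^2\big)\lesssim L^{-2\nu-1},$$
uniformly in $k$. Conditioning on $(X_i,\varepsilon_i)$ and summing over $i$ bounds the exceptional probability by $o(L^{2\nu})L^{-2\nu-1}+o(1)\to0$. ∎

*Proof of Theorem 2.2.* **Part (a).** Conditions (4) and (5) give $n^\gamma\le\Delta\le n^{1-\gamma}$ for some $\gamma>0$, and $t_n^\nu\gtrsim n$. For $u\ge L^{-2}$,
$$u^\nu n\mathbb P(|\varepsilon|>ut_n)\lesssim\mathbb E\big[|\varepsilon|^\nu\mathbb I\{|\varepsilon|>t_n/L^2\}\big]\to0.$$
For any sequence $m_n\in\mathcal H^\alpha(C_H)$, (4) gives $0\le d_k^\pm\lesssim t_n\Delta^{-\alpha/p}\to0$. Lemma 6.1 yields (6).

**Part (b), sufficiency.** The sequence $t_n$ is regularly varying with some index $\varrho\in(0,1/2)$. Assume (7). For $\varrho<\varrho'<1/2$ we get $\mathbb P(|\varepsilon|>n^{\varrho'})\le1/n$. Hence $\mathbb E|\varepsilon|^{2+\delta}<\infty$ for some $\delta>0$.

For $u\in[L^{-2},1]$ let $n'=\lfloor n(u/2)^{2/\varrho}\rfloor$, which tends to infinity uniformly in $u$. Potter's bound gives $t_{n'}\le ut_n$, so
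$$n\mathbb P(|\varepsilon|>ut_n)\lesssim u^{-2/\varrho}\,n'\mathbb P(|\varepsilon|>t_{n'}).$$
This proves (17). Thus Lemma 6.1 applies under (7) alone, and (4) gives (6) as before.

**Necessity of (7).** By (2) there is a constant $D$, independent of $\beta$, with $2np_kr_k\le Dt_n$ for large $n$. Suppose $n_j\mathbb P(|\varepsilon|>t_{n_j})$ is bounded away from zero along a subsequence. Choose $s\in(0,1)$ with $s^\varrho<1/(D+1)$ and consider $n=\lfloor sn_j\rfloor$. By regular variation,
$$\pi_n:=\mathbb P\big(|\varepsilon|>(D+1)t_n\big)\ge\pi/n$$
for some $\pi>0$ independent of $\beta$.

Let $n'=\lceil\pi/\pi_n\rceil\le n$. With probability at least $1-e^{-\pi}$, some $i\le n'$ has $|\varepsilon_i|>(D+1)t_n$. Consider the event that, for such an $i$, the other errors in its cell sum to more than $t_n$ in absolute value. By independence and Chebyshev's inequality, its probability is at most
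$$n'\pi_n\max_kns_k/t_n^2\lesssim1/L.$$
Otherwise that cell has $|S_k|>Dt_n$. Since w.h.p. $N_k\le2np_k$ for all $k$, the band then misses $m=0$. Hence $\liminf_n\mathbb P(0\in\mathcal C_n)\le e^{-\pi}$, which contradicts honesty for small $\beta$.

**Necessity of (4).** We may now assume (7). Suppose $t_n\Delta^{-\alpha/p}\ge\gamma_0>0$ along a subsequence. Let $\Xi$ contain one point from each cell, and put
$$m_n(x)=C_H\gamma_0\Delta^{\alpha/p}t_n^{-1}\operatorname{dist}(x,\Xi)^\alpha.$$
Then $m_n\in\mathcal H^\alpha(C_H)$ and the $d_k^\pm$ are bounded.

The points within distance $\eta\Delta^{-1/p}$ of $\Xi$ have volume $\mathcal O(\eta^p)$. For a small fixed $\eta$, this set contains at most half of the cells. On each other cell $m_n$ vanishes somewhere and has supremum at least $C_H\gamma_0\eta^\alpha/t_n$. There $d_k^++d_k^-\ge d_0$ for a constant $d_0>0$. Lemma 6.1 bounds the coverage by $(1-\beta)^{1+d_0/4}+o(1)$, contradicting honesty. ∎

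### 6.2 Proofs of Theorem 2.4, its corollary and Theorem 2.6

*Proof of Theorem 2.4.* Let $y_i=\lambda_{k_i}\varepsilon_i$ with $\lambda_k=c/\sqrt{v_k}$. By (10), $W_k=c^2+o_{\mathbb P}(1)$ uniformly, and w.h.p. $N_k\asymp v_k$ for all $k$. On this event (11) gives
$$\Lambda_k\le K\lambda_k^{2+\delta}N_k\lesssim c^{2+\delta}v_k^{-\delta/2}\to0.$$
So (15) holds with all cells in $\mathcal K$.

We claim that w.h.p. no cell has both $|Z_k|>c$ and $|R_k-1|>c^{-3/2}$. We may restrict attention to the event $|W_k-c^2|\le1$, $\Lambda_k\le1$, and by symmetry to $Z_k>c$. Writing $R=R_k$, we then have $\sum_{I_k}y_i>c^2R$ and $\sum_{I_k}y_i^2=c^2R^2$.

If $R\le1$, then
$$\sum_{I_k}(y_i-2y_i^2)+\tfrac32W_k\ge c^2\big(\tfrac12+(1-R)(1+2R)\big)-\tfrac32.$$
If $1\le R\le4$, then
$$\sum_{I_k}\big(y_i-\tfrac1{10}y_i^2\big)-\tfrac25W_k\ge c^2\big(\tfrac12+\tfrac1{10}(R-1)(9-R)\big)-\tfrac25.$$
When $|R-1|>c^{-3/2}$, both right-hand sides are at least $c^2/2+\sqrt c/2-3/2$. By Lemma 6.2(a), these cases have probability $\mathcal O(e^{-c^2/2-\sqrt c/2})$. By Lemma 6.2(c), the case $R>4$ has probability $\mathcal O(e^{-c^2})$. Since $\Delta\asymp ce^{c^2/2}$, a union bound proves the claim.

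Combining the claim with (16) and case (B) of Theorem 3.1 gives
$$\mathbb P\big(\max_k|Z_k|\le c_\Delta(\beta)\big)\to1-\beta\qquad\text{for every }\beta\in(0,1).\tag{20}$$
By (2), critical values at two distinct levels differ by a quantity of exact order $1/c$. Hence (20) is unchanged if $c_\Delta(\beta)$ is shifted by $o(1/c)$.

By Lemma 6.2(b) and (11), w.h.p. $Q_k\ge c_{\sigma^2}N_k/2$ for all $k$. Moreover $c^3/N_k=o(1/c)$ uniformly, and under (12) the numbers $e_k$ of Lemma 6.3 are uniformly $o(1/c)$. That lemma and (20) give both assertions. ∎

*Proof of Corollary 2.5.* Split the indices into the $q$ residue classes modulo $q$. Apply Berbee's coupling and Bernstein's inequality to each class. For $u\in(0,1)$ and a constant $\gamma>0$ this gives
$$\mathbb P\Big(\max_k\Big|\frac{V_k}{ns_k}-1\Big|>u\Big)\le n\beta_X(q)+2q\Delta\exp\Big(-\frac{\gamma u^2n}{q\Delta}\Big).$$
The same bound holds for $N_k/(np_k)$. Taking $u$ to be any fixed multiple of $1/\log n$ proves (10). The statements about (11) and (12) follow from $ns_k\asymp n/\Delta$.

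Let $\mu^2=\psi_n\Delta\log n/n$, where $\psi_n\to\infty$ so slowly that $\mu^{2+\delta}n/\Delta\to0$. This is possible by (13). Apply Lemma 6.2(a) to $y_i=\mu\varepsilon_i$ and $\phi(y)=\pm(y^2\wedge1)$. It shows that w.h.p., for all $k$,
$$\Big|\sum_{I_k}(\varepsilon_i^2\wedge\mu^{-2})-V_k\Big|\le K\mu^\delta N_k+2\mu^{-2}\log n=o(n/\Delta).$$
A given cell contains an error exceeding $1/\mu$ in absolute value with probability at most $np_kK\mu^{2+\delta}\to0$. Under the additional moment condition we can also arrange $n\mu^\nu\to0$, and then w.h.p. no cell does.

Thus $Q_k/(ns_k)\to1$ in probability, for each cell or uniformly, respectively. By (20) and the proof of Lemma 6.3, $\hat\sigma_k^2=(1+o_{\mathbb P}(1))Q_k/N_k$ uniformly. Together with $N_k/(np_k)\to1$, this proves the assertion on the radii. ∎

*Proof of Theorem 2.6.* Write $c=c^*$. The assumptions give $c^2\sim2\log\Delta$, $c^{2+\delta}a^{-\delta/2}\to0$ and $c^4/a\to0$. We regard $N_k,S_k,Q_k,Z_k$ as processes in the time $j\le n$.

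**Part (a).** By Lemma 6.2(b), w.h.p. $Q_k\ge c_{\sigma^2}N_k/2$ for all cells and all times with $N_k\ge a$. By Lemma 6.3, it therefore suffices to show, for any deterministic $z=c-o(1/c)$, that
$$\liminf_n\mathbb P\big(|Z_k|\le z\text{ for all cells and times with }a\le N_k\le b\big)\ge1-\beta.$$
Apply Lemma 6.2(c) with $v=C_{\sigma^2}b$. Its restrictions on $W_k$ and $\Lambda_k$ hold whenever $N_k\le b$. Exceedances with $Q_k>16C_{\sigma^2}b$ thus have total probability $\mathcal O(\Delta e^{-z^2})=o(1)$.

Let
$$\Theta=\Big\{\lambda:\frac z{8\sqrt{C_{\sigma^2}b}}\le|\lambda|\le\frac{2z}{\sqrt{c_{\sigma^2}a/2}}\Big\}.$$
By Lemma 6.2(a) with $\phi(y)=y-y^2/2$, there is a constant $C$ such that
$$M_k=\int_\Theta\exp\big(\lambda S_k-\lambda^2Q_k/2-C|\lambda|^{2+\delta}N_k\big)\frac{d\lambda}{|\lambda|}$$
is a supermartingale. Its initial value is $M_0=\log(b/a)+\mathcal O(1)$.

Suppose that $|Z_k|>z$, $N_k\ge a$ and $c_{\sigma^2}N_k/2\le Q_k\le16C_{\sigma^2}b$. The values $\lambda=\operatorname{sign}(S_k)(z+s)/\sqrt{Q_k}$ with $|s|\le z/2$ lie in $\Theta$. They satisfy $|\lambda|^{2+\delta}N_k\lesssim z^{2+\delta}a^{-\delta/2}\to0$. Therefore
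$$M_k\ge e^{-o(1)}\int_{-z/2}^{z/2}\frac{e^{z^2/2-s^2/2}}{z+s}\,ds=:\Gamma,\qquad\Gamma\sim\frac1{c\varphi(c)},$$
where $\Gamma$ is deterministic.

The process $\Pi=\prod_k(1-M_k/\Gamma)_+$ is a $[0,1]$-valued submartingale. Indeed, one predictable factor changes at each step, and $x\mapsto(1-x/\Gamma)_+$ is convex and nonincreasing. By optional stopping at its first zero, $\Pi$ stays positive with probability at least $(1-M_0/\Gamma)^\Delta$. By (14) this tends to $1-\beta$.

**Part (b).** For $m=0$, Lemma 6.3 holds with $\omega_k=0$, so the proof of (a) gives the lower bound on the coverage.

For the upper bound, visit the cells $1,\dots,\Delta-1$ in turn. Leave cell $k$ as soon as $N_k\ge a$ and $|Z_k|>c$, or when $N_k=b$. Put the remaining observations in the last cell. For a single Gaussian sequence, let $S_j$ and $Q_j$ now denote the sum and the sum of squares of its first $j$ terms. Put
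$$\tau=\min\{j\ge a:|S_j|>c\sqrt{Q_j}\}.$$
The coverage is at most $(1-\mathbb P(\tau\le b))^{\Delta-1}$.

Let $\Theta'=\{\lambda:2c/\sqrt b\le|\lambda|\le c/(2\sqrt a)\}$ and
$$M_j'=\int_{\Theta'}e^{\lambda S_j-\lambda^2j/2}\frac{d\lambda}{|\lambda|},$$
so that $M_0'\sim\log(b/a)$. Under $\mathbb P_\lambda$ let the terms be independent $\mathcal N(\lambda,1)$. Changing measure on each event $\{\tau=j\}$ gives
$$\mathbb P(\tau\le b)=\int_{\Theta'}\mathbb E_\lambda\big[\mathbb I\{\tau\le b\}/M_\tau'\big]\frac{d\lambda}{|\lambda|}.\tag{21}$$

The following statements hold under $\mathbb P_\lambda$, uniformly in $\lambda\in\Theta'$. The Hájek–Rényi inequality gives
$$\sup_{j\ge a}|Q_j/j-1|=\mathcal O_{\mathbb P}(a^{-1/2}+c^2/a)=o_{\mathbb P}(c^{-2}),$$
and therefore also $\sup_{j>a}(Q_j-Q_{j-1})/j=o_{\mathbb P}(c^{-2})$. Moreover, $|S_a|/\sqrt a\le c/2+\mathcal O_{\mathbb P}(1)$ and $|S_b|/\sqrt b\ge2c-\mathcal O_{\mathbb P}(1)$. Hence w.h.p. $a<\tau\le b$ and
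$$|S_\tau|\le c\sqrt{Q_{\tau-1}}+\sqrt{Q_\tau-Q_{\tau-1}}\le z\sqrt\tau$$
for a deterministic $z=c+o(1/c)$.

On this event substitute $s=\lambda\sqrt\tau\operatorname{sign}(S_\tau)$ and split the integral at $s=z/2$. Since $\log M_0'=o(c^2)$,
$$M_\tau'\le M_0'e^{3z^2/8}+\int_{z/2}^\infty e^{zs-s^2/2}\frac{ds}s=\frac{1+o(1)}{c\varphi(c)}.$$
By (21), $\mathbb P(\tau\le b)\ge(1-o(1))\log(b/a)\,c\varphi(c)$, and (14) completes the proof. ∎

### 6.3 Proof of Theorem 3.1

*Step 1: stopping.* Choose $\eta=\eta_n\to0$ such that the maximum in (15) is w.h.p. at most $\eta$, and put $T=c^2+\eta$. Replace $y_i$ by zero if $k_i\notin\mathcal K$. Do the same if, including index $i$, the running sum of the $w_j$ in its cell exceeds $T$, or that of the $\ell_j$ exceeds $\eta$.

This rule is predictable, and w.h.p. it changes nothing in the cells of $\mathcal K$. We may thus assume that $W_k\le T$ and $\Lambda_k\le\eta$ always, and that w.h.p. $T-W_k\le2\eta$ for all $k\in\mathcal K$.

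*Step 2: one observation.* Fix $\kappa\ge2$. With $G$ standard normal, let
$$g(x)=(1+e^{-\kappa x})^{-1},\qquad u(x,t)=\mathbb Eg(x+\sqrt t\,G).$$
Constants below may depend on $\kappa$ and $\zeta$. From $g'=\kappa g(1-g)$ we get $|\partial_x^ju|\le Cu$ for $j\le4$. Since $\partial_tu=\partial_x^2u/2$, the function $\log u$ is Lipschitz in $(x,t)$. Also, $u$ increases in $x$.

We claim that for $t\ge w_i$,
$$\big|\mathbb E_{i-1}u\big(x+h(\pm y_i)+\theta w_i/2,\ t-w_i\big)-u(x,t)\big|\le C\ell_i\,u(x,t).\tag{22}$$
Let $f=u(\cdot,t-w_i)$ and $x'=x+\theta w_i/2$. For all real $y$,
$$f(x'+h(y))=f(x')+f'(x')y+\tfrac12\big(f''(x')-\theta f'(x')\big)y^2+\mathcal O\big(f(x')(y^2\wedge|y|^3)\big).$$
For $|y|\le\zeta$, with $\zeta=1$ in case (B), this is Taylor's formula. For $|y|>\zeta$ it holds because $h\le1$ gives $0\le f(x'+h(y))\le Cf(x')$, while the polynomial is $\mathcal O(f(x')y^2)$.

Expanding $u(x,t)=u(x'-\theta w_i/2,(t-w_i)+w_i)$ gives
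$$u(x,t)=f(x')+\tfrac12\big(f''(x')-\theta f'(x')\big)w_i+\mathcal O\big(f(x')w_i^2\big).$$
Here we used that $w_i\le\ell_i^{2/3}+\ell_i$ and $\ell_i\le1$, so $w_i\le2$ and $w_i^2\le4\ell_i$. Taking conditional expectations in the first expansion and using $f(x')\le Cu(x,t)$ proves (22).

*Step 3: all cells.* Let $H_{k,j}^\pm$ and $W_{k,j}$ be the sums up to time $j$, and set
$$U_{k,j}=\sum_\pm u\big(H_{k,j}^\pm-c^2+d_k^\pm,\ T-W_{k,j}\big)\in(0,2).$$
For $J\subseteq\mathcal K$ put $P_j=\prod_{k\in J}U_{k,j}$. Only the factor with index $k_j$ changes at time $j$, so (22) yields
$$|\mathbb E_{j-1}P_j-P_{j-1}|\le C\ell_j\mathbb I\{k_j\in J\}P_{j-1}.$$
Once $C\eta\le1/2$, the processes $P_j\exp(\mp2C\sum_{i\le j}\ell_i\mathbb I\{k_i\in J\})$ are a supermartingale and a submartingale, respectively. Hence
$$e^{-2C\eta|J|}P_0\le\mathbb EP_n\le e^{2C\eta|J|}P_0.\tag{23}$$

By dominated convergence and (2), uniformly for bounded $d$,
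$$u(d-c^2,T)=\int\frac{g(s)}{\sqrt T}\varphi\Big(\frac{c^2+s-d}{\sqrt T}\Big)ds\sim\gamma_\kappa e^d\bar\Phi(c),\qquad\gamma_\kappa=\int g(s)e^{-s}ds.$$
Moreover, $\gamma_\kappa\to1$ as $\kappa\to\infty$.

Let $\Sigma=\bar\Phi(c)\sum_{k\in\mathcal K}(e^{d_k^+}+e^{d_k^-})$, which is bounded. Then $\sum_{\mathcal K}U_{k,0}=\gamma_\kappa\Sigma+o(1)$ and $\max_{\mathcal K}U_{k,0}\to0$. Expanding the product over subsets $J$ and using (23), we obtain
$$\Big|\mathbb E\prod_{\mathcal K}(1-U_{k,n})-\prod_{\mathcal K}(1-U_{k,0})\Big|\le\prod_{\mathcal K}(1+e^{2C\eta}U_{k,0})-\prod_{\mathcal K}(1+U_{k,0})\to0.$$
Thus $\mathbb E\prod_{\mathcal K}(1-U_{k,n})=e^{-\gamma_\kappa\Sigma}+o(1)$.

*Step 4: removing the smoothing.* Let $\chi_k=\sum_\pm\mathbb I\{H_k^\pm>c^2-d_k^\pm\}$. Since $H_k^++H_k^-\le W_k\le T$, we have $\chi_k\in\{0,1\}$. The probability in the theorem is therefore $\mathbb E\prod_{\mathcal K}(1-\chi_k)$.

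With $\xi=e^{\kappa x}$ we have
$$g(x+1/\kappa)-g(x)=\frac{(e-1)\xi}{(1+\xi)(1+e\xi)}\ge\frac13\,|\mathbb I\{x>0\}-g(x)|.$$
Also, $g(x)=u(x,t)(1+\mathcal O(\eta))$ for $0\le t\le2\eta$. Define $U_{k,j}'$ like $U_{k,j}$, with $d_k^\pm+1/\kappa$ in place of $d_k^\pm$. Then w.h.p., for all $k\in\mathcal K$,
$$|\chi_k-U_{k,n}|\le3(U_{k,n}'-U_{k,n})+C\eta U_{k,n}'.$$
The right-hand sides are always nonnegative. By (23) for singletons, their sum has expectation $3(e^{1/\kappa}-1)\gamma_\kappa\Sigma+o(1)$.

All factors $1-\chi_k$ and $1-U_{k,n}$ lie in $[-1,1]$, so
$$\Big|\mathbb E\prod_{\mathcal K}(1-\chi_k)-e^{-\gamma_\kappa\Sigma}\Big|\le3(e^{1/\kappa}-1)\gamma_\kappa\Sigma+o(1).$$
Let $n\to\infty$ and then $\kappa\to\infty$. The statement on random thresholds follows by monotonicity, after shifting all $d_k^\pm$ by an arbitrarily small constant. ∎

### 6.4 Bounds for a single cell

**Lemma 6.2.** *Fix a cell $k$ and regard all sums over $I_k$ as processes in time.*

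*(a) In the setting of Section 3, suppose that $e^{\phi(y)}\le1+B_1y+B_2y^2+B_3(y^2\wedge|y|^3)$ for all $y$. Then*
$$\exp\sum_{I_k}\big(\phi(y_i)-B_2w_i-B_3\ell_i\big)$$
*is a supermartingale, and its exponent ever reaches $s$ with probability at most $e^{-s}$. For suitable constants $B_1$ and $B_3\ge0$, the following choices are admissible:*

- *$\phi(y)=y-\rho y^2$ for fixed $\rho>0$, with $B_2=1/2-\rho$;*
- *$\phi(y)=y\wedge1$, with $B_2=1$ and $B_3=0$;*
- *$\phi(y)=4\,\mathbb I\{y>1\}$, with $B_2=0$;*
- *$\phi(y)=\pm(y^2\wedge1)$, with $B_2=\pm1$ and $B_3=1$.*

*(b) Under Assumption 2.3 there is a constant $\gamma>0$ such that, for every $a>0$, the probability that at some time $N_k\ge a$ and $Q_k<c_{\sigma^2}N_k/2$ is at most $e^{-\gamma a}$.*

*(c) Under Assumption 2.3 let $z,v>0$ and $y_i=z\varepsilon_i/\sqrt v$. The probability that at some time $|Z_k|>z$, $Q_k>16v$, $W_k\le z^2+1$ and $\Lambda_k\le1$ is at most $Ce^{-z^2}$, with an absolute constant $C$.*

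*Proof.* (a) We have $\mathbb E_{i-1}e^{\phi(y_i)}\le1+B_2w_i+B_3\ell_i\le e^{B_2w_i+B_3\ell_i}$, and Ville's inequality applies. The listed inequalities follow from Taylor's formula for $|y|\le1$ and from the upper bound on $\phi$ for $|y|>1$.

(b) Take $\phi(y)=-(y^2\wedge1)$ and $y_i=\mu\varepsilon_i$ with $K\mu^\delta=c_{\sigma^2}/4$. On the event in question the exponent is at least
$$\mu^2(-Q_k+c_{\sigma^2}N_k-K\mu^\delta N_k)\ge\mu^2c_{\sigma^2}a/4.$$

(c) By symmetry consider $Z_k>z$. Let $\tilde Q=\sum_{I_k}y_i^2>16z^2$ and $J=|\{i\in I_k:y_i>1\}|$. The Cauchy–Schwarz inequality gives
$$z\tilde Q^{1/2}<\sum_{I_k}y_i\le\sum_{I_k}(y_i\wedge1)+(J\tilde Q)^{1/2}.$$
So either $4J\ge z^2$ or $\sum_{I_k}(y_i\wedge1)>2z^2$. The third and second choices in (a) bound the two probabilities. ∎

**Lemma 6.3.** *Consider the band (9) with any critical value $0<c\le\sqrt{N_k}$. Suppose $Q_k\ge c_{\sigma^2}N_k/2$, and put $e_k=2\omega_k\sqrt{2N_k/c_{\sigma^2}}$. On $A_k$:*

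- *the band widened by $2\omega_k$ covers $m$ if $|Z_k|\le c-c^3/N_k$;*
- *the band covers $m$ if $|Z_k|\le c-c^3/N_k-e_k$;*
- *the band misses $m$ if $|Z_k|>c+e_k$.*

*For $m=0$ this holds with $\omega_k=0$.*

*Proof.* The empirical standard deviation of the errors in the cell is
$$\tilde\sigma_k=\big((Q_k/N_k)(1-Z_k^2/N_k)\big)^{1/2}.$$
Since $m$ oscillates by at most $\omega_k$ on $A_k$, we have $|\hat\sigma_k-\tilde\sigma_k|\le\omega_k$ and $|\hat m(x)-m(x)-S_k/N_k|\le\omega_k$. Hence $|\hat m(x)-m(x)|-c\hat\sigma_k/\sqrt{N_k}$ differs by at most $2\omega_k$ from
$$\frac{\sqrt{Q_k}}{N_k}\Big(|Z_k|-c\sqrt{1-Z_k^2/N_k}\Big).$$
The bracket lies between $|Z_k|-c$ and $|Z_k|-c+cZ_k^2/N_k$. Together with $e_k\sqrt{Q_k}/N_k\ge2\omega_k$, this gives the three assertions. ∎

## Appendix: Results from the literature

Besides the inequalities of Bernstein and Hoeffding, we use the following facts.

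**Ville's inequality.** A nonnegative supermartingale starting at one ever reaches $e^s$ with probability at most $e^{-s}$.

**Hájek–Rényi inequality.** For independent centered $\xi_i$ with variance $s^2$, an integer $a\ge1$ and $u>0$,
$$\mathbb P\Big(\sup_{j\ge a}\Big|j^{-1}\sum_{i\le j}\xi_i\Big|>u\Big)\le\frac{2s^2}{au^2}.$$

**Regular variation** (Bingham et al., 1987, Sections 1.5 and 1.9). A positive sequence $(t_n)$ is regularly varying with index $\varrho$ if $t_{\lfloor sn\rfloor}/t_n\to s^\varrho$ for all $s>0$. Then $t_n=n^{\varrho+o(1)}$. If $\varrho>0$, Potter's bound gives $t_{n'}/t_n\le2(n'/n)^{\varrho/2}$ for all $n\ge n'$ with $n'$ sufficiently large.

**Berbee's coupling** (Berbee, 1979). For a stationary sequence, the law of $(X_r,X_{r+q},\dots,X_{r+jq})$ is within total variation distance $j\beta_X(q)$ of the product of its marginals.

## References

Berbee, H. C. P. (1979). *Random Walks with Stationary Increments and Renewal Theory.* Mathematisch Centrum, Amsterdam.

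Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987). *Regular Variation.* Cambridge University Press.

Cattaneo, M. D., Farrell, M. H. and Feng, Y. (2020). Large sample properties of partitioning-based series estimators. *Ann. Statist.* 48.

Cattaneo, M. D., Masini, R. P. and Underwood, W. G. (2022). Yurinskii's coupling for martingales. arXiv:2210.00362.

Cattaneo, M. D. and Yu, R. R. (2024). Strong approximations for empirical processes indexed by Lipschitz functions. arXiv:2406.04191.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2014). Gaussian approximation of suprema of empirical processes. *Ann. Statist.* 42.

Darling, D. A. and Erdős, P. (1956). A limit theorem for the maximum of normalized sums of independent random variables. *Duke Math. J.* 23.

de la Peña, V. H., Klass, M. J. and Lai, T. L. (2004). Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. *Ann. Probab.* 32.

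Fan, J., Hall, P. and Yao, Q. (2007). To how many simultaneous hypothesis tests can normal, Student's t or bootstrap calibration be applied? *J. Amer. Statist. Assoc.* 102.

Fan, X., Grama, I., Liu, Q. and Shao, Q.-M. (2019). Self-normalized Cramér type moderate deviations for martingales. *Bernoulli* 25.

Howard, S. R., Ramdas, A., McAuliffe, J. and Sekhon, J. (2021). Time-uniform, nonparametric, nonasymptotic confidence sequences. *Ann. Statist.* 49.

Hüsler, J. and Reiss, R.-D. (1989). Maxima of normal random vectors: between independence and complete dependence. *Statist. Probab. Lett.* 7.

Jing, B.-Y., Shao, Q.-M. and Wang, Q. (2003). Self-normalized Cramér-type large deviations for independent random variables. *Ann. Probab.* 31.

Kock, A. B. and Preinerstorfer, D. (2024). A remark on moment-dependent phase transitions in high-dimensional Gaussian approximations. *Statist. Probab. Lett.*

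Liu, W. and Wu, W. B. (2010). Simultaneous nonparametric inference of time series. *Ann. Statist.* 38.

Nagaev, S. V. (1979). Large deviations of sums of independent random variables. *Ann. Probab.* 7.

Neumeyer, N., Rabe, J. and Trabs, M. (2025). Asymptotic confidence bands for the histogram regression estimator. arXiv:2508.12391.

Robbins, H. and Siegmund, D. (1970). Boundary crossing probabilities for the Wiener process and sample sums. *Ann. Math. Statist.* 41.

Siegmund, D. (1985). *Sequential Analysis: Tests and Confidence Intervals.* Springer.

Su, Z.-Y. and Zhao, Y.-K. (2026). Sharp high-dimensional self-normalized central limit theorems. arXiv:2611.31060.

Zhao, Z. and Wu, W. B. (2008). Confidence bands in nonparametric time series regression. *Ann. Statist.* 36.
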